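\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Ric}{\mathrm{Ric}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title[Sharp approximation of coarse Ricci]{Sharp approximation of coarse Ricci curvature on regular and singular submanifolds of Euclidean space}
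\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a smooth closed submanifold of $\R^N$, Ache and Warren showed that the iterated Carr\'e du Champ of the Gaussian approximation $L_t$ of the Laplacian converges at rate $t^{1/2}$ on $C^4$ functions. We obtain the optimal rate $t$ when the closed submanifold and the function are of class $C^{3,1}$, the optimal rate in each H\"older class between $C^2$ and $C^{3,1}$, and uniform convergence in class $C^2$. For $C^2$ functions we also prove convergence almost everywhere on every compactly supported integral $d$-varifold, $d\ge2$, with mean curvature in $L^p$, provided $p>1$ and $p\ge 2d/(d+2)$. For all other $p\ge1$ this fails, even on $C^1$ hypersurfaces.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Belkin and Niyogi \cite{BN} approximated the Laplacian of a submanifold $\Sigma\subset\R^N$ by integral operators $L_t$ whose kernel is a Gaussian of variance $t$ in the ambient distance. Ache and Warren proposed to recover the Ricci curvature from the iterated Carr\'e du Champ $\Gamma_2$ of these operators. They treated the sampling error in \cite{AW2} and the bias in \cite{AW1}. The main theorem of \cite{AW1} states that, for $\Sigma$ smooth and closed and $f\in C^4(\Sigma)$,
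\begin{equation}\label{old}
\sup_\Sigma|\Gamma_2(L_t,f,f)-\Gamma_2(\Delta_g,f,f)|\le Ct^{1/2}.
\end{equation}
We know of no better bound for this quantity in the literature.

In this article we find the true rate and the regularity it requires. The bias is $O(t)$ as soon as $\Sigma$ and $f$ are $C^{3,1}$, and this order is attained on every smooth closed $\Sigma$. Estimate \eqref{old} needs only $C^{2,1}$. Uniform convergence needs only $C^2$, which is the number of derivatives appearing in the limit.

The approximation also works on spaces that are not manifolds. It recovers the Ricci curvature almost everywhere on any compactly supported integral $d$-varifold, $d\ge2$, whose mean curvature lies in $L^p$ with $p>1$ and $p\ge2d/(d+2)$. Such a varifold may fail to be a manifold on a set of positive measure, even if its mean curvature is bounded \cite[6.1]{Br}. The range of $p$ is exact in every dimension $d\ge2$.

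The proof of \eqref{old} expands $L_tf$ and $\Gamma(L_t,f,f)$ around every point and then applies a second operator to the expansions, which costs both derivatives and powers of $t$. We instead write $\Gamma_2(L_t,f,f)(x)$ in terms of two steps of a random walk and expand around the single point $x$. Two cancellations then occur. Parity removes the odd powers of $\sqrt t$. In addition, the intermediate position of a Gaussian walk is nearly symmetric about the midpoint of its endpoints, so the linear part of $f$ interacts only weakly with the Taylor remainder. The argument needs Taylor expansions only in an integral sense, and this is what admits singular spaces.

Several ingredients come from earlier work. Parity is used in \cite{AW1}, and for $L_t$ itself the bias $O(t)$ on smooth data is due to Coifman and Lafon \cite{CL} and Singer \cite{Si}. For kernel operators on H\"older functions see \cite{BP}, and for their behavior at singularities see \cite{BQWZ}. The two-step formula is standard on graphs \cite{LY}. Taylor expansions in an integral sense go back to Calder\'on and Zygmund \cite{CZ}. On varifolds we rely on two theorems of Menne \cite{Me2}, where the same range of $p$ governs the differentiability of the tangent planes. Our counterexample follows the pattern of examples in \cite{Br,Me1,KM}. Buet, Leonardi and Masnou \cite{BLM} construct other approximate curvatures of varifolds. Their input includes the tangent planes, whereas $L_t$ uses only the measure.

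Section \ref{prelim} gives the definitions and results, and Section \ref{bias} proves the main estimate. Section \ref{density} extends it to non-uniform densities, and Section \ref{ricci} applies it to coarse Ricci curvature. Section \ref{singular} treats varifolds, using a lemma proved in Appendix \ref{app}. Section \ref{optimal} contains the examples showing optimality.

\section{Preliminaries and statement of results}\label{prelim}

\subsection{The iterated Carr\'e du Champ at scale $t$}
Let $\nu$ be a nonzero finite measure on $\R^N$ with compact support. On a submanifold, $\nu$ is the volume measure unless we say otherwise. Following \cite{AW1}, put
\[
\theta_t(x)=\int e^{-\frac{|x-y|^2}{2t}}d\nu(y),\qquad
P_tf(x)=\frac1{\theta_t(x)}\int e^{-\frac{|x-y|^2}{2t}}f(y)\,d\nu(y),
\]
and $L_t=\frac2t(P_t-\mathrm{Id})$. For an operator $L$ let
\begin{align*}
\Gamma(L,f,h)&=\tfrac12\big(L(fh)-fLh-hLf\big),\\
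\Gamma_2(L,f,f)&=\tfrac12L\Gamma(L,f,f)-\Gamma(L,f,Lf).
\end{align*}
For $L=L_t$ these are unchanged when a constant is added to $f$.

\begin{lemma}[cf.\ \cite{LY}]\label{twostep}
Let $X_1,X_2$ be the first two positions of the Markov chain with kernel $P_t$ started at $x$. If $f$ is square integrable and $f(x)=0$, then
\begin{align*}
t^2\,\Gamma_2(L_t,f,f)(x)&=\big[P_t^2(f^2)-4P_t(fP_tf)+2P_t(f^2)+2(P_tf)^2\big](x)\\
&=\E\big(f(X_2)-2f(X_1)\big)^2-2\operatorname{Var}f(X_1).
\end{align*}
\end{lemma}

\begin{proof}
We have $t\Gamma(L_t,f,h)=P_t(fh)-fP_th-hP_tf+fh$. Hence, at $x$,
\begin{align*}
\tfrac12t^2L_t\Gamma(L_t,f,f)&=P_t^2(f^2)-2P_t(fP_tf),\\
t^2\Gamma(L_t,f,L_tf)&=2P_t(fP_tf)-2P_t(f^2)-2(P_tf)^2.
\end{align*}
Subtraction gives the first identity. Expanding the square gives the second.
\end{proof}

\subsection{Ricci curvature and coarse Ricci curvature}
Let $A$ be the second fundamental form of $\Sigma$. The formulas of Bochner and Gauss read
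\begin{equation}\label{bochner}
\begin{split}
\Gamma_2(\Delta_g,f,f)&=|\nabla^2f|^2+\Ric(\nabla f,\nabla f),\\
\Ric(\xi,\xi)&=\langle\tr A,A(\xi,\xi)\rangle-|A(\xi,\cdot)|^2.
\end{split}
\end{equation}
If $\Sigma$ is the graph of $u$ over $T_x\Sigma$, then at $x$ we have $A=D^2u(0)$, and $\nabla^2f$ is the Hessian at $0$ of $z\mapsto f(z,u(z))$. We use \eqref{bochner} as a definition wherever these two functions have second order Taylor expansions.

The \emph{life-sized coarse Ricci curvature} of \cite{AW1} is
\[
\mathrm{RIC}_{L_t}(x,y)=\Gamma_2(L_t,F_{x,y},F_{x,y})(x),\qquad
F_{x,y}=\Big\langle\frac{y-x}{|y-x|},\,\cdot\,\Big\rangle.
\]

We identify an \emph{integral $d$-varifold} with its measure $\nu=\Theta\,\cH^d|_\Sigma$, where $\Sigma$ is countably $d$-rectifiable, $d<N$, and $\Theta$ is a positive integer valued function. It has \emph{mean curvature in $L^p$} if there is $H\in L^p(\nu;\R^N)$ with
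\begin{equation}\label{firstvar}
\int\Div_\Sigma X\,d\nu=-\int\langle H,X\rangle\,d\nu\qquad\text{for all }X\in C_c^1(\R^N;\R^N).
\end{equation}
In that case $\nu$ is carried by countably many $C^2$ submanifolds (Theorem \ref{menne} below). Two such submanifolds have the same tangent plane and second fundamental form almost everywhere on their intersection. So \eqref{bochner} is well defined $\nu$-almost everywhere for $f\in C^2(\R^N)$.

\subsection{Statement of results}
A \emph{modulus} is a nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(1)=1$ and $\omega(r)/r$ is nonincreasing. Any bounded function tending to $0$ as $r\to0$ is dominated by a multiple of a modulus with $\omega(0+)=0$. The class $C^{m,\omega}$ consists of the $C^m$ maps whose $m$-th derivatives have a multiple of $\omega$ as a modulus of continuity. For $\omega(r)=r^\beta$ with $0<\beta\le1$ this is $C^{m,\beta}$.

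\begin{theorem}\label{main}
Let $m\ge2$, let $\Sigma^d\subset\R^N$ be a closed embedded submanifold of class $C^{m,\omega}$, and let $f\in C^{m,\omega}(\Sigma)$. There are bounded functions $\Upsilon_j(f)$ on $\Sigma$ such that, for $0<t\le t_0$,
\begin{multline*}
\sup_\Sigma\Big|\Gamma_2(L_t,f,f)-\Gamma_2(\Delta_g,f,f)-\sum_{1\le j\le\frac{m-2}2}t^j\,\Upsilon_j(f)\Big|\\
\le C\|f\|_{C^{m,\omega}}^2\,t^{\frac{m-2}2}\omega(\sqrt t),
\end{multline*}
where $C$ and $t_0$ do not depend on $f$. The sum is empty for $m\le3$. In particular, the left side of \eqref{old}
\begin{enumerate}
\item[(a)] is $O(t)$ if $\Sigma$ and $f$ are $C^{3,1}$;
\item[(b)] is $O(t^{(m+\beta-2)/2})$ if $\Sigma$ and $f$ are $C^{m,\beta}$ with $m\in\{2,3\}$;
\item[(c)] tends to $0$ if $\Sigma$ and $f$ are $C^2$.
\end{enumerate}
\end{theorem}

The rates are optimal, and the hypotheses on $\Sigma$ and on $f$ are needed separately.

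\begin{proposition}\label{sharp}
Write $\sigma=m+\beta$ with $m$ an integer and $0<\beta\le1$.
\begin{enumerate}
\item[(a)] Let $x$ lie on the unit sphere $S^2\subset\R^3$, and let $\ell=\langle\xi,\cdot\rangle$ with $\xi$ a unit vector tangent at $x$. Then
\[
\Gamma_2(L_t,\ell,\ell)(x)=1+2t-3t^2+O(t^{-1}e^{-2/t}).
\]
\item[(b)] Let $2<\sigma\le4$. For every smooth closed $\Sigma$ and $x\in\Sigma$ there is $f\in C^{m,\beta}$, smooth if $\sigma=4$, whose bias at $x$ is asymptotic to $ct^{(\sigma-2)/2}$ with $c>0$.
\item[(c)] Let $d\ge2$ and $4/3<\sigma<4$. There are a closed hypersurface $\Sigma^d$ of class $C^{m,\beta}$, a point $x\in\Sigma$ and a linear function $\ell$ such that $\Gamma_2(L_t,\ell,\ell)(x)\sim ct^{(\sigma-2)/2}$ with $c>0$. If $\sigma>2$, then $\Gamma_2(\Delta_g,\ell,\ell)(x)=0$.
\end{enumerate}
\end{proposition}

Part (c) shows that $\Gamma_2(L_t,\ell,\ell)$ can be unbounded on $C^{1,\beta}$ hypersurfaces for every $\beta<1$. Convergence almost everywhere, however, extends well beyond class $C^2$.

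\begin{theorem}\label{varifold}
Let $d\ge2$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] Suppose that $p>1$ and $p\ge\frac{2d}{d+2}$. Let $\nu$ be a compactly supported integral $d$-varifold in $\R^N$ with mean curvature in $L^p$. Then for $\nu$-almost every $x$,
\[
\lim_{t\to0}\Gamma_2(L_t,f,f)(x)=\Gamma_2(\Delta_g,f,f)(x)\qquad\text{for all }f\in C^2(\R^N).
\]
\item[(b)] For every other $p$ there are a closed embedded $C^1$ hypersurface of $\R^{d+1}$ with mean curvature in $L^p$ and a linear function $\ell$ such that $\limsup_{t\to0}\Gamma_2(L_t,\ell,\ell)=+\infty$ on a set of positive measure.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{reach}
If $\Sigma$ is a closed embedded $C^{1,1}$ submanifold and $f\in C^{1,1}(\Sigma)$, then $\Gamma_2(L_t,f,f)$ is uniformly bounded for small $t$. It converges to $\Gamma_2(\Delta_g,f,f)$ almost everywhere, and hence in $L^k$ for all $k<\infty$.
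\end{proposition}

For coarse Ricci curvature, the error bound in \cite{AW1} is $C(t^{1/2}+s)$ on smooth submanifolds. Both exponents can be doubled.

\begin{theorem}\label{RIC}
Let $\Sigma$ be a closed embedded $C^{3,1}$ submanifold. There is $C$ such that for every unit speed geodesic $\gamma$ and all $0<s,t\le1/C$,
\[
\big|\mathrm{RIC}_{L_t}(\gamma(0),\gamma(s))-\Ric(\gamma'(0),\gamma'(0))\big|\le C(t+s^2).
\]
\end{theorem}

\subsubsection{Non-uniform densities}
Let $\nu=e^{-\vartheta}d\mathrm{vol}_\Sigma$ and $\alpha\in\R$. The operator $L_t^\alpha$ of \cite{CL,AW1} is the operator $L_t$ of the measure $\theta_t^{-\alpha}\nu$. For smooth $\Sigma$ and $\vartheta$, the analogue of \eqref{old} is stated in \cite{AW1} with an outline of proof.

\begin{theorem}\label{weighted}
If $\vartheta\in C^{m,\omega}(\Sigma)$, then Theorem \ref{main} holds for $L_t^\alpha$, with $\Gamma_2(\Delta_g,f,f)$ replaced by
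\[
|\nabla^2f|^2+\big(\Ric+2(1-\alpha)\nabla^2\vartheta\big)(\nabla f,\nabla f).
\]
The constants and the functions $\Upsilon_j(f)$ now depend also on $\alpha$ and $\vartheta$.
\end{theorem}

\section{Bias estimates}\label{bias}

\subsection{Bias at a single point}
Fix a point $x$, which we take as the origin, and a $d$-plane $T$ through it. Write $y=(z,w)\in T\times T^\perp$ and $\pi y=z$. Let $B_r=\{z\in T:|z|<r\}$ and $\cC_r=\{|z|<r,\ |w|<r\}$. For a measure, $\|\cdot\|$ denotes total variation.

\begin{definition}\label{regular}
Let $m\ge2$ and $f\in L^2(\nu)$. The pair $(\nu,f)$ is \emph{$(m,\omega)$-regular at $x$} if there are $\Lambda\ge1$ and polynomials $q:T\to T^\perp$ and $\rho,\hat f:T\to\R$ of degree at most $m$, with $q(0)=0$, $Dq(0)=0$, $\rho(0)>0$ and $\hat f(0)=f(x)$, such that for $0<r\le1/\Lambda$
\begin{gather}
\int_{\cC_r}\big(|w-q(z)|^2+|f(y)-\hat f(z)|^2\big)\,d\nu(y)\le\Lambda r^{d+2m}\omega(r)^2,\label{H1}\\
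\big\|\pi_\#(\nu|_{\cC_r})-\rho\,dz|_{B_r}\big\|\le\Lambda r^{d+m}\omega(r).\label{H2}
\end{gather}
\end{definition}

We enlarge $\Lambda$ so that it also bounds the coefficients of the polynomials, $1/\rho(0)$, $\|\nu\|$, $\|f\|_{L^2(\nu)}$, and $|y|$ on the support of $\nu$. In this section, positive constants $C,c$ depend only on $N,m,\Lambda$. With $C$ in place of $\Lambda$, \eqref{H1} and \eqref{H2} then hold for all $r>0$.

\begin{proposition}\label{point}
If $(\nu,f)$ is $(m,\omega)$-regular at $x$, there are numbers $\Upsilon_j$ with $|\Upsilon_j|\le C$, determined by $q,\rho,\hat f$, such that for $0<t\le c$
\[
\Big|\Gamma_2(L_t,f,f)(x)-\sum_{0\le j\le\frac{m-2}2}\Upsilon_jt^j\Big|\le Ct^{\frac{m-2}2}\omega(\sqrt t).
\]
With $A=D^2q(0)$, $S=D^2\log\rho(0)$ and $\xi=D\hat f(0)$,
\begin{equation}\label{U0}
\Upsilon_0=|D^2\hat f(0)|^2+\langle\tr A,A(\xi,\xi)\rangle+|A(\xi,\cdot)|^2-2S(\xi,\xi).
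\end{equation}
\end{proposition}

The proof is completed in Section \ref{proofs}, after three lemmas.

\subsection{Rescaling and notation}
Assume $f(x)=0$. Put $\eps=\sqrt t$ and $\delta=\eps^m\omega(\eps)$, so that $\eps^{m+1}\le\delta\le\eps^2$. Define
\[
\mu(E)=\frac{\nu(\eps E)}{\rho(0)\eps^d},\qquad
\rho_\eps(z)=\frac{\rho(\eps z)}{\rho(0)},\qquad
f_\eps(y)=\frac{f(\eps y)}\eps,
\]
and define $q_\eps,\hat f_\eps$ like $f_\eps$. The rescaled form of $P_t$ is
\[
Pu=\frac{Ku}{K1},\qquad Ku(y)=(2\pi)^{-d/2}\int e^{-|y-y'|^2/2}u(y')\,d\mu(y').
\]
From now on $X_1,X_2$ refer to the chain with kernel $P$ started at $0$. Let $\cB$ be the symmetric bilinear form with
\[
\cB(u,u)=\E\big(u(X_2)-2u(X_1)\big)^2-2\operatorname{Var}u(X_1).
\]
By Lemma \ref{twostep},
\begin{equation}\label{scaled}
\Gamma_2(L_t,f,f)(x)=\eps^{-2}\cB(f_\eps,f_\eps).
\end{equation}
Let $\varphi$ be the standard Gaussian density on $T$, let $G$ be convolution with $\varphi$, and let $Z,Z'$ be independent with density $\varphi$. Put $\ell(y)=\langle\xi,z\rangle$.

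\begin{notation}
For $k=1,2$ we write $u=O_k(\eta)$ if $\|u\|_{L^k(\cC_R,\mu)}\le CR^C\eta$ for all $R\ge1$. We write $u=O_\infty(\eta)$ if $|u(y)|\le C(1+|y|)^C\eta$ for all $y\in\R^N$, and call $u$ \emph{tame} if $u=O_\infty(1)$.

Let $\cA$ be the ring of polynomials in $(\eps,z)$. \emph{Parity} refers to the map $(\eps,z)\mapsto(-\eps,-z)$. All elements of $\cA$ considered below have degree and coefficients bounded by $C$.
\end{notation}

The polynomial $\rho_\eps$ is even and equals $1$ modulo $\eps$. The polynomials $q_\eps$ and $\hat f_\eps$ are odd, and equal $0$ and $\ell$ respectively modulo $\eps$. Let $\psi(y)=|w-q_\eps(z)|$. Since $\omega(R\eps)\le R\omega(\eps)$ for $R\ge1$, the hypotheses become
\begin{equation}\label{hyp}
\begin{gathered}
\psi=O_2(\delta/\eps),\qquad f_\eps-\hat f_\eps=O_2(\delta/\eps),\\
\big\|\pi_\#(\mu|_{\cC_R})-\rho_\eps dz|_{B_R}\big\|\le CR^C\delta\qquad(R\ge1).
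\end{gathered}
\end{equation}
In particular $\mu(\cC_R)\le CR^C$, and $\mu(\cC_1)\ge c$ for small $\eps$. So $O_\infty(\eta)$ implies $O_2(\eta)$, which implies $O_1(\eta)$. Each of these bounds survives multiplication by a tame function. Summation over dyadic shells gives
\begin{equation}\label{shell}
u=O_1(\eta)\quad\Longrightarrow\quad\int e^{-c|y-y'|^2}|u(y')|\,d\mu(y')=O_\infty(\eta).
\end{equation}

The function $\mathcal D=\delta+\eps\psi+\psi^2$ is tame and $O_1(\delta)$, and is therefore $O_2(\delta^{1/2})$. We write
\[
u\approx v\quad\text{if}\quad|u(y)-v(y)|\le C(1+|y|)^C\mathcal D(y)\ \text{ for all }y\in\R^N.
\]
This relation may be multiplied by tame functions, and $\eps^{m+1}\approx0$. Since $\psi(0)=0$,
\begin{equation}\label{conseq}
u\approx0\quad\Longrightarrow\quad u=O_1(\delta),\quad u=O_2(\eps),\quad|u(0)|\le C\delta.
\end{equation}

Finally, let $U=\{|w|<1\}$. Outside $U$, either $\psi\ge\frac12$ or $|q_\eps|\ge\frac12$. Thus $1-1_U\le4\psi^2+(2|q_\eps|)^{m+1}$. Together with \eqref{hyp} this gives
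\begin{equation}\label{slab}
1_U\approx1,\qquad\big|\pi_\#(\mu|_U)-\rho_\eps dz\big|(B_R)\le CR^C\delta\quad(R\ge1).
\end{equation}

\subsection{Expansions}
Let $\exp_m$ be the Taylor polynomial of degree $m$ of the exponential. For $a\in\cA$ define
\begin{align*}
\hat Ka(z)&=\int_T\varphi(z-z')\exp_m\big(-\tfrac12|q_\eps(z)-q_\eps(z')|^2\big)a(z')\rho_\eps(z')\,dz',\\
\hat Pa&=v\,\hat Ka,\qquad\text{where }v=\sum_{j=0}^m(1-\hat K1)^j.
\end{align*}
Both operators map $\cA$ to itself, preserve parity, and equal $G$ modulo $\eps$.

\begin{lemma}\label{calculus}
The operator $P$ maps tame functions to tame functions. If $a\in\cA$ and $u\approx a$, then $Ku\approx\hat Ka$ and $Pu\approx\hat Pa$.
\end{lemma}

\begin{proof}
Let $u$ be tame and put $R=|y|+2$. Since $P$ is a Markov kernel, the region $|y'-y|\le2R$ contributes at most $CR^C$ to $P|u|(y)$. On its complement we have $e^{-|y-y'|^2/2}\le e^{-R^2}e^{-|y-y'|^2/4}$, whereas $\mu(\cC_1)\ge c$ gives $K1(y)\ge ce^{-R^2/2}$. By \eqref{shell}, $Pu$ is tame.

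Now let $u\approx a$. By \eqref{shell}--\eqref{slab}, $Ku-K(a1_U)=O_\infty(\delta)$. Put $\zeta=q_\eps(z)-q_\eps(z')$. Then
\[
\big||w-w'|^2-|\zeta|^2\big|\le2|\zeta|\big(\psi(y)+\psi(y')\big)+\big(\psi(y)+\psi(y')\big)^2.
\]
As $\zeta$ is divisible by $\eps$, it follows that
\[
\big|e^{-|w-w'|^2/2}-\exp_m(-\tfrac12|\zeta|^2)\big|\le C(1+|y|+|y'|)^C\big(\mathcal D(y)+\mathcal D(y')\big).
\]
On $U$ the factor $\varphi(z-z')$ is at most $Ce^{-|(z,0)-y'|^2/2}$. So by \eqref{shell}, replacing $e^{-|w-w'|^2/2}$ by $\exp_m(-\frac12|\zeta|^2)$ in $K(a1_U)$ causes an error $\approx0$. The integrand then depends on $y'$ only through $z'$, and \eqref{slab} yields $Ku\approx\hat Ka$.

In particular $vK1\approx v\hat K1=1-(1-\hat K1)^{m+1}\approx1$. Since $Pu$ is tame,
\[
Pu-vKu=(1-vK1)\,Pu\approx0.\qedhere
\]
\end{proof}

The next lemma controls the Taylor remainder of $f$. The extra factor $\eps$ in its second estimate is the midpoint cancellation described in the introduction.

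\begin{lemma}\label{remainder}
If $h=O_2(\eta)$ and $h'=O_2(\eta')$, then
\[
|\cB(h,h')|\le C\eta\eta'\qquad\text{and}\qquad|\cB(\ell,h)|\le C\eps\eta.
\]
\end{lemma}

\begin{proof}
The density of $X_1$ with respect to $\mu$ is at most $Ce^{-|y|^2/2}$. Since $|y|^2+|y-y'|^2\ge\frac12|y|^2+\frac14|y'|^2$, the density of $X_2$ at $y'$ is at most
\[
Ce^{-|y'|^2/8}\int e^{-|y|^2/4}\,\frac{d\mu(y)}{K1(y)}.
\]
On each unit cube $I\subset\R^N$ we have $K1\ge c\mu(I)$, so the integral is at most $C$. By \eqref{shell},
\begin{equation}\label{moment}
\E h(X_1)^2+\E h(X_2)^2\le C\eta^2,
\end{equation}
and the first estimate follows from the Cauchy--Schwarz inequality.

For the second, put $Y=\ell(X_2)-2\ell(X_1)$. Conditioning on $X_1$ gives
\[
\cB(\ell,h)=\E[Yh(X_2)]-2\E\big[(P\ell-\ell)(X_1)\,h(X_1)\big]+2P\ell(0)\,\E h(X_1).
\]
Lemma \ref{calculus} and \eqref{conseq} show that $P\ell-\ell$ and $K1-1$ are $O_2(\eps)$, and that $|P\ell(0)|\le C\eps$. So the last two terms are $O(\eps\eta)$. Moreover $\E[Y^2|X_1]$ is a tame function of $X_1$, whence $\E[(1-K1(X_1))^2Y^2]\le C\eps^2$. By \eqref{moment} we may therefore replace the first term by $\E[K1(X_1)Yh(X_2)]$.

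The identity $|y|^2+|y-y'|^2=\frac12|y'|^2+2|y-\frac12y'|^2$ gives
\begin{gather*}
\E[K1(X_1)Yh(X_2)]=\frac{-2}{(2\pi)^dK1(0)}\int e^{-|y'|^2/4}\mathcal J(y')h(y')\,d\mu(y'),\\
\mathcal J(y')=\int e^{-|z-z'/2|^2}e^{-|w-w'/2|^2}\,\ell(z-z'/2)\,d\mu(y).
\end{gather*}
We make three changes in $\mathcal J$. First we restrict the integral to $U$. Next we replace $e^{-|w-w'/2|^2}$ by $e^{-|w'|^2/4}$; these differ by at most $|w|=O_1(\eps)$. Last we replace $\pi_\#(\mu|_U)$ by $dz$. By \eqref{shell} and \eqref{slab}, each change costs $O_\infty(\eps)$. The resulting integral vanishes, because its integrand is odd about $z'/2$. Thus $\mathcal J=O_\infty(\eps)$, and \eqref{shell} finishes the proof.
\end{proof}

It remains to compute the leading term. For a function $V(z,Z)$ of polynomial growth, put
\begin{equation}\label{defL}
\begin{gathered}
v_1(z)=\E[\ell(Z)V(z,Z)],\qquad v_2(z)=\E\big[(\ell(Z)^2-|\xi|^2)V(z,Z)\big],\\
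\cL(V)=G(v_2-2\ell v_1)(0)-v_2(0).
\end{gathered}
\end{equation}

\begin{lemma}\label{leading}
Suppose that $\log\rho_\eps\equiv\eps\langle b,z\rangle+\eps^2(\frac12S(z,z)+c_0)$ modulo $\eps^3$, with $b\in T$ and $c_0\in\R$. Put $a=\hat f_\eps$. Then
\[
\hat\cB=\big[\hat P^2(a^2)-4\hat P(a\hat Pa)+2\hat P(a^2)+2(\hat Pa)^2\big]_{z=0}
\]
is an even polynomial in $\eps$, and $\hat\cB\equiv\Upsilon_0\eps^2$ modulo $\eps^3$, with $\Upsilon_0$ as in \eqref{U0}.
\end{lemma}

\begin{proof}
Evenness holds because $a$ is odd and $\hat P$ preserves parity. We compute in formal power series modulo $\eps^3$. Let
\begin{equation}\label{defV}
V(z,Z)=\tfrac12S(z+Z,z+Z)-\tfrac12\big|A(z,Z)+\tfrac12A(Z,Z)\big|^2.
\end{equation}
For $u\in\cA$ we have
\begin{equation}\label{Kmod}
\hat Ku(z)\equiv e^{\eps\langle b,z\rangle+c_0\eps^2}\,\E\big[u(z+Z)e^{\eps\langle b,Z\rangle}(1+\eps^2V(z,Z))\big].
\end{equation}
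Dividing by $\hat K1$, and writing $Wu(z)=\operatorname{Cov}(u(z+Z),V(z,Z))$, we get
\[
\hat Pu(z)\equiv\E\,u(z+Z+\eps b)+\eps^2Wu(z).
\]
The first operator is a random walk with independent steps $Y=Z+\eps b$ and $Y'=Z'+\eps b$. Its contribution to $\hat\cB$ is
\begin{equation}\label{flat}
\E\big(a(Y+Y')-a(Y)-a(Y')\big)^2,
\end{equation}
as one sees by expanding the square. This is congruent to $\eps^2\E[D^2\hat f(0)(Z,Z')^2]=\eps^2|D^2\hat f(0)|^2$.

In the terms containing $\eps^2W$ we may replace $a$ by $\ell$ and the random walk by $G$. We have
\[
G\ell=\ell,\quad G\ell^2=\ell^2+|\xi|^2,\quad W1=0,\quad W\ell=v_1,\quad W\ell^2=2\ell v_1+v_2.
\]
So these terms add up to
\[
\eps^2\big[G(W\ell^2-4\ell W\ell)-W\ell^2\big](0)=\eps^2\cL(V).
\]
Gaussian integration by parts in \eqref{defL} gives
\begin{align*}
v_1(z)&=S(z,\xi)-\tfrac12\langle A(z,\xi),\tr A\rangle-\langle A(z,\cdot),A(\xi,\cdot)\rangle,\\
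v_2(z)&=v_2(0)-|A(z,\xi)|^2.
\end{align*}
Hence $Gv_2(0)-v_2(0)=-|A(\xi,\cdot)|^2$ and $G(\ell v_1)(0)=v_1(\xi)$. We conclude that
\begin{equation}\label{LV}
\cL(V)=\langle\tr A,A(\xi,\xi)\rangle+|A(\xi,\cdot)|^2-2S(\xi,\xi),
\end{equation}
as required.
\end{proof}

\subsection{Proofs of the bias estimates}\label{proofs}

\begin{proof}[Proof of Proposition \ref{point}]
Let $h=f_\eps-\hat f_\eps=O_2(\delta/\eps)$. Since $\hat f_\eps-\ell=O_2(\eps)$ and $\delta\le\eps^2$, Lemma \ref{remainder} gives
\[
\cB(f_\eps,f_\eps)-\cB(\hat f_\eps,\hat f_\eps)=2\cB(\ell,h)+2\cB(\hat f_\eps-\ell,h)+\cB(h,h)=O(\delta).
\]
Write $\cB(\hat f_\eps,\hat f_\eps)$ as in the first line of Lemma \ref{twostep}. Repeated use of Lemma \ref{calculus}, followed by \eqref{conseq}, shows that it equals $\hat\cB+O(\delta)$. By Lemma \ref{leading}, $\hat\cB=\sum_{j\ge0}\Upsilon_j\eps^{2j+2}$, and the terms with $2j+2>m$ are $O(\delta)$. Now apply \eqref{scaled}.
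\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume $\|f\|_{C^{m,\omega}}=1$. By compactness there is $r_0>0$ with the following property. For every $x\in\Sigma$ and $r\le r_0$, the set $\Sigma\cap\cC_r$ is the graph over $B_r\subset T=T_x\Sigma$ of a function $u$, and both $u$ and $f(z,u(z))$ are bounded in $C^{m,\omega}$ independently of $x$. Their Taylor polynomials $q$ and $\hat f$ satisfy \eqref{H1}.

The projected measure has density $\det(I+Du^TDu)^{1/2}$. This function has only $m-1$ derivatives. However, $Du(0)=0$, and so
\[
|Du^TDu-Dq^TDq|\le C|z|\,|Du-Dq|\le C|z|^m\omega(|z|).
\]
Thus \eqref{H2} holds when $\rho$ is the Taylor polynomial of degree $m$ of $\det(I+Dq^TDq)^{1/2}$. For this $\rho$ we have $S(\xi,\xi)=|A(\xi,\cdot)|^2$, so \eqref{U0} reduces to \eqref{bochner}. Proposition \ref{point} applies with $\Lambda$ independent of $x$, which proves the expansion, (a) and (b). For (c), note that by compactness $C^2$ data are $C^{2,\omega}$ for some modulus with $\omega(0+)=0$.
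\end{proof}

\begin{proof}[Proof of Proposition \ref{reach}]
Definition \ref{regular} holds uniformly in $x$ with $m=2$, $\omega\equiv1$, $q=0$, $\rho=1$ and $\hat f$ affine. This gives the uniform bound. By Rademacher's theorem, for almost every $x$ the gradients of $u$ and $f(z,u(z))$ are differentiable at $0$. At such $x$ the preceding proof applies with $m=2$ and a modulus, depending on $x$, with $\omega(0+)=0$.
\end{proof}

\section{Non-uniform densities}\label{density}

\begin{proof}[Proof of Theorem \ref{weighted}]
As in the proof of Theorem \ref{main}, the pair $(e^{-\vartheta}d\mathrm{vol}_\Sigma,f)$ is $(m,\omega)$-regular uniformly in $x$, now with
\[
S(\xi,\xi)=|A(\xi,\cdot)|^2-\nabla^2\vartheta(\xi,\xi).
\]
Up to a constant factor, the rescaling of $\theta_t^{-\alpha}\nu$ is $\mu^\alpha=(K1)^{-\alpha}\mu$. Balls of radius $r\le1$ centered on $\Sigma$ have measure comparable to $r^d$, so $c\le K1\le C$ on the support of $\mu$. Let
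\[
\tau=\sum_{j=0}^m\binom{-\alpha}{j}(\hat K1-1)^j\in\cA.
\]
Taylor's theorem and $K1\approx\hat K1$ give $(K1)^{-\alpha}-\tau=O_1(\delta)$. Hence $\mu^\alpha$ satisfies \eqref{hyp} with $\tau\rho_\eps$ in place of $\rho_\eps$. This polynomial is even and equals $1$ modulo $\eps$. Nothing else about the measure was used in Lemmas \ref{calculus} and \ref{remainder}, so they hold for $\mu^\alpha$.

By \eqref{Kmod}, modulo $\eps^3$ and for some constant $c_1$,
\begin{align*}
\log\hat K1&\equiv\eps\langle b,z\rangle+\eps^2\big(\tfrac12S(z,z)-\tfrac12|A(z,\cdot)|^2+c_1\big)\\
&=\eps\langle b,z\rangle+\eps^2\big(-\tfrac12\nabla^2\vartheta(z,z)+c_1\big).
\end{align*}
Since $\log\tau\equiv-\alpha\log\hat K1$, Lemma \ref{leading} applies to $\tau\rho_\eps$ with $S+\alpha\nabla^2\vartheta$ in place of $S$. The proof of Proposition \ref{point} now gives the expansion, and \eqref{U0} gives the stated leading term.
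\end{proof}

\section{Convergence of coarse Ricci curvature}\label{ricci}

\begin{proof}[Proof of Theorem \ref{RIC}]
Let $x=\gamma(0)$ and $\zeta=(\gamma(s)-x)/|\gamma(s)-x|$. The equation $\gamma''=A(\gamma',\gamma')$ shows that $\gamma''(0)$ is normal and that $\gamma'''$ is bounded in terms of $\Sigma$. Therefore
\[
s^{-1}(\gamma(s)-x)=\gamma'(0)+\tfrac s2\gamma''(0)+O(s^2),
\]
and this vector has length $1+O(s^2)$. So the tangential and normal parts of $\zeta$ at $x$ satisfy $\zeta^\top=\gamma'(0)+O(s^2)$ and $\zeta^\perp=O(s)$. For $f=\langle\zeta,\cdot\rangle$, formula \eqref{bochner} becomes
\[
\Gamma_2(\Delta_g,f,f)(x)=|\langle A,\zeta^\perp\rangle|^2+\Ric(\zeta^\top,\zeta^\top)=\Ric(\gamma'(0),\gamma'(0))+O(s^2).
\]
Since $\|f\|_{C^{3,1}(\Sigma)}\le C$, Theorem \ref{main}(a) completes the proof.
\end{proof}

\section{Convergence on singular submanifolds}\label{singular}

We prove Theorem \ref{varifold}(a) by verifying Definition \ref{regular} almost everywhere. Decreasing $p$ if necessary, we may assume $1<p<2$ and $p\ge2d/(d+2)$. Let $\Pi(y)$ be the orthogonal projection onto the approximate tangent plane at $y$.

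\begin{theorem}[{Menne \cite[Theorems 1 and 2]{Me2}}]\label{menne}
Let $\nu$ be an integral $d$-varifold, $d\ge2$, with mean curvature in $L^p$, $p\ge1$. Then $\nu$ is carried by countably many $d$-dimensional $C^2$ submanifolds, and on each of them $H$ agrees $\nu$-almost everywhere with the classical mean curvature. If $p>1$ and $p\ge2d/(d+2)$, then for $\nu$-almost every $x$
\[
\int_{|y-x|<r}\big|\Pi(y)-\Pi(x)-\operatorname{ap}D\Pi(x)[\Pi(x)(y-x)]\big|^2d\nu(y)=o(r^{d+2}),
\]
where $\operatorname{ap}D$ is the approximate differential.
\end{theorem}

In particular $\Pi H=0$ almost everywhere. We also use the Sobolev inequality of Allard and Michael--Simon \cite[\S7]{Al1}, \cite{MS}. For $\phi\in C^1_c(\R^N)$ and $p^*=dp/(d-p)$,
\begin{equation}\label{MS}
\|\phi\|_{L^{p^*}(\nu)}\le C\big(\|\nabla^\Sigma\phi\|_{L^p(\nu)}+\|H\phi\|_{L^p(\nu)}\big).
\end{equation}
This follows from the case $p=1$ applied to a power of $|\phi|$. Note that $p^*\ge2$.

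\subsection{Choice of the point}
Let $M$ be one of the submanifolds in Theorem \ref{menne}, and take $x\in M$ as the origin. Near $x$, $M$ is the graph of a $C^2$ function $u$ over $T=T_xM$. For $y=(z,w)$ let $\Pi_M(y)$ be the projection onto the tangent plane of $M$ at $(z,u(z))$. Write
\[
\|\phi\|_{k,r}=\Big(r^{-d}\int_{\cC_r}|\phi|^kd\nu\Big)^{1/k}.
\]
For $\nu$-almost every $x\in M$, with $Q=\Theta(x)$, we have as $r\to0$
\begin{gather}
\big|\nu-Q\cH^d|_M\big|(\cC_r)=o(r^d),\qquad\|H-H(x)\|_{p,r}=o(1),\label{leb}\\
\|\Pi-\Pi_M\|_{2,r}=o(r).\label{tilt}
\end{gather}
Here \eqref{leb} is differentiation of measures. For \eqref{tilt}, note that $\Pi=\Pi_M$ almost everywhere on $M$. By \eqref{leb}, the approximate differential in Theorem \ref{menne} is then the differential of the $C^1$ map $\Pi_M$.

Fix such an $x$. Constants may now depend on $x$. We shall twice use an elementary principle: if $a\ge0$ is locally bounded on $(0,r_0]$ and $a(r/k)\le\frac12a(r)+o(1)$ for a fixed $k>1$, then $a(r)\to0$.

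\subsection{The height and the projected measure}
Height estimates of the following kind occur in \cite{Sc,Me2}. We include a short proof of the form we need.

\begin{lemma}\label{height}
The function $h(y)=w-u(z)$ satisfies $\|h\|_{2,r}=o(r^2)$.
\end{lemma}

\begin{proof}
Apply \eqref{MS} to the components of $h$ times a cutoff between $\cC_r$ and $\cC_{2r}$. This gives
\[
\|h\|_{2,r}\le C\big(r\|\nabla^\Sigma h\|_{p,2r}+r\big\||H||h|\big\|_{p,2r}+\|h\|_{p,2r}\big).
\]
Since $Dh\circ\Pi_M=0$, we have $|\nabla^\Sigma h|\le C|\Pi-\Pi_M|$, and the first term is $o(r^2)$. Next, $h$ vanishes on $M$, $|h|\le Cr$ on $\cC_{2r}$, and $\nu(\cC_{2r}\setminus M)=o(r^d)$. So the second term is $o(r^2)$ by \eqref{leb}. Because $p<2$, H\"older's inequality bounds the third term by $o(1)\|h\|_{2,2r}$. Now apply the principle above to $r^{-2}\|h\|_{2,r}$.
\end{proof}

By Chebyshev's inequality it follows that
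\begin{equation}\label{tall}
\nu\big(\cC_r\cap\{|w|\ge r/4\}\big)=o(r^{d+2}).
\end{equation}
The next lemma says that the projected measure agrees with that of $Q$ copies of $M$ to two more orders than \eqref{leb} provides.

\begin{lemma}\label{mass}
$\big\|\pi_\#(\nu|_{\cC_r})-Q\det(I+Du^TDu)^{1/2}dz|_{B_r}\big\|=o(r^{d+2})$.
\end{lemma}

\begin{proof}
Let $\sA=\pi\Pi|_T$. Then $J=(\det\sA)^{1/2}$ is the Jacobian of $\pi$ on the tangent plane. Define $\sA_M$ and $J_M$ in the same way from $\Pi_M$, so that $\sA_M=(I+Du^TDu)^{-1}$. The identity $I-\sA=\pi(\pi-\Pi)^2|_T$ gives
\[
|\sA-\sA_M|\le C|\Pi-\Pi_M|\big(|\Pi-\Pi_M|+|z|\big).
\]
Also $|J-J_M|\le2|J^2-J_M^2|$ near $x$, since $J_M\ge\frac12$ there. By \eqref{tilt},
\begin{equation}\label{jac}
\|\sA-\sA_M\|_{1,r}+\|J-J_M\|_{1,r}=o(r^2).
\end{equation}

By the area formula, $\pi_\#(J\nu|_{\cC_r})=n_r\,dz$, where $n_r$ counts preimages with multiplicity and so takes nonnegative integer values. Put
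\[
a(r)=r^{-d}\int_{B_r}|n_r-Q|\,dz.
\]
Then $a(r)\to0$ by \eqref{leb} and \eqref{jac}. Again by \eqref{jac}, the measure $\pi_\#(\nu|_{\cC_r})$ differs from $J_M^{-1}n_r\,dz$ by $o(r^{d+2})$. It therefore suffices to prove $a(r)=o(r^2)$.

Take a cutoff $0\le\chi(w)\le1$ supported in $|w|<r$, equal to $1$ for $|w|\le r/2$, with $|\nabla\chi|\le C/r$. Testing \eqref{firstvar} with $\chi(w)Y(z)$, for $Y\in C_c^1(B_r;T)$, shows that in $B_r$
\begin{equation}\label{diveq}
\Div\pi_\#(\chi\sA\,\nu)=\pi_\#\big((\chi\,\pi H+\pi\Pi\nabla\chi)\,\nu\big).
\end{equation}
The matrix $\mathsf E=J_M^{-1}\sA_M-I$ is a smooth function of $Du^TDu$ vanishing at $0$. Hence $|\mathsf E|\le Cr^2$ and $|D\mathsf E|\le Cr$ on $B_r$. By \eqref{tall} and \eqref{jac}, $\pi_\#(\chi\sA\nu)$ differs from $(I+\mathsf E)n_r\,dz$ by $o(r^{d+2})$ on $B_r$. Since $a(r)\to0$, we may write
\[
\pi_\#(\chi\sA\,\nu)=(n_rI+Q\mathsf E)\,dz-\sF,\qquad r^{-d}\|\sF\|=o(r^2).
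\]
Now \eqref{diveq} and \eqref{tall} give
\[
\nabla n_r=\Div\sF+\sG,\qquad r^{-d}\|\sG\|\le Cr+\|\pi H\|_{1,r}.
\]

To estimate the last term, use $\pi H=(\pi-\Pi)H$. The function $\pi-\Pi$ is bounded and $\|\pi-\Pi\|_{2,r}\le Cr$. The exponent $p'>2$ conjugate to $p$ therefore satisfies $\|\pi-\Pi\|_{p',r}\le Cr^{2/p'}$, and $2/p'\ge1-2/d$ by our assumption on $p$. Consequently
\[
\|\pi H\|_{1,r}\le Cr|H(x)|+Cr^{2/p'}\|H-H(x)\|_{p,r}=o(r^{1-2/d}).
\]
Thus $(r^{1-d}\|\sG\|)^{d/(d-1)}=o(r^2)$. Lemma \ref{constancy}, applied to $z\mapsto n_r(rz)$, yields
\[
r^{-d}\int_{B_{r/4}}|n_r-Q|\,dz\le Ca(r)^{d/(d-1)}+o(r^2).
\]
By \eqref{tall} we may replace $n_r$ by $n_{r/4}$ on the left. Hence $a(r/4)\le o(1)a(r)+o(r^2)$, and the principle above applies to $r^{-2}a(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{varifold}(a)]
Let $f\in C^2(\R^N)$, so that $|f(y)-f(z,u(z))|\le C|h(y)|$ near $x$. Let $q$ and $\hat f$ be the second order Taylor polynomials of $u$ and $f(z,u(z))$, and let $\rho=Q(1+\frac12|Dq|^2)$. By Lemmas \ref{height} and \ref{mass}, the pair $(\nu,f)$ is $(2,\omega)$-regular at $x$ for some modulus with $\omega(0+)=0$. Proposition \ref{point} gives convergence to \eqref{U0}, which equals \eqref{bochner} for $M$. The choice of $x$ did not involve $f$.
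\end{proof}

\section{Optimality}\label{optimal}

\subsection{Nearly flat graphs}
In the next lemma and its applications, $\ell=z_1$ and $\cL$ is given by \eqref{defL}.

\begin{lemma}\label{graph}
Let $u\in C^1(\R^d)$ have bounded gradient and $u(0)=0$. Let $\Sigma\subset\R^{d+1}$ be a closed $C^1$ hypersurface that agrees with the graph of $u$ near $0$. Suppose that, along a sequence $\eps=\sqrt t\to0$, there are numbers $\kappa,\eta\le1$, depending on $\eps$, such that $u_\eps(z)=u(\eps z)/\eps$ satisfies
\[
|Du_\eps(z)|\le C\kappa(1+|z|)^C,\qquad\int_{B_R}\big(u_\eps^2+|Du_\eps|^2\big)dz\le CR^C\eta\quad(R\ge1).
\]
Then $t\,\Gamma_2(L_t,\ell,\ell)(0)=\cL(V_\eps)+O(\kappa^2\eta+e^{-c/t})$, where
\[
V_\eps(z,Z)=\tfrac12|Du_\eps(z+Z)|^2-\tfrac12\big(u_\eps(z+Z)-u_\eps(z)\big)^2.
\]
\end{lemma}

\begin{proof}
On both $\Sigma$ and the entire graph we have $\theta_t\ge ct^{d/2}$, and the Gaussian tails beyond a fixed distance are $O(e^{-c/t})$. So we may replace $\Sigma$ by the entire graph. In the coordinate $z$, a step of the rescaled chain from $z$ then has density $\varphi(Z)k/\E k$, where
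\[
k=e^{-(u_\eps(z+Z)-u_\eps(z))^2/2}\big(1+|Du_\eps(z+Z)|^2\big)^{1/2},\qquad\E k\ge c.
\]
Put $\tilde v_1=\E[Z_1k]/\E k$ and $\tilde v_2=\E[(Z_1^2-1)k]/\E k$. Then $P\ell=\ell+\tilde v_1$ and $P\ell^2=\ell^2+2\ell\tilde v_1+\tilde v_2+1$. Substitution in Lemma \ref{twostep} gives the exact formula
\begin{equation}\label{exact}
t\,\Gamma_2(L_t,\ell,\ell)(0)=P(\tilde v_2-2\ell\tilde v_1)(0)-\tilde v_2(0)+2\tilde v_1(0)^2.
\end{equation}

Let $Y=(u_\eps(z+Z)-u_\eps(z))^2+|Du_\eps(z+Z)|^2$. Then
\[
|k-1|\le CY,\qquad|k-1-V_\eps|\le CY^2,\qquad Y\le C\kappa^2(1+|z|+|Z|)^C.
\]
For each fixed $j$, the expectation $\E[(1+|Z|)^jY]$ has a bound of the form
\[
C(1+|z|)^C\big(\eta+u_\eps(z)^2\big).
\]
Hence the functions $v_i$ associated with $V_\eps$ obey a bound of this form, and $\tilde v_i-v_i$ obey such a bound multiplied by $\kappa^2$. This bound is $O(\eta)$ at $z=0$, and also after integration against $\varphi$ times a polynomial. Finally, $\tilde v_1(0)=O(\kappa^2)$, and the first step has density $\varphi(z)(1+O(\kappa^2(1+|z|)^C))$. Inserting these facts in \eqref{exact} proves the lemma.
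\end{proof}

\subsection{Optimality of the rates}

\begin{proof}[Proof of Proposition \ref{sharp}]
(a) Under $P_t(x,\cdot)$, the variable $\tau=\langle x,y\rangle$ has density proportional to $e^{\tau/t}$ on $[-1,1]$. So $a=\E\tau=\coth(1/t)-t$, and integration by parts gives $\E(1-\tau^2)=2ta$. By rotation invariance, $P_t$ multiplies spherical harmonics of degree one by $a$, and those of degree two by $b=\frac12\E(3\tau^2-1)=1-3ta$. As $\ell^2-\frac13$ is a spherical harmonic of degree two, $P_t\ell^2(x)=ta$ and $P_t^2\ell^2(x)=ta(1+b)$. Lemma \ref{twostep} gives
\[
\Gamma_2(L_t,\ell,\ell)(x)=t^{-1}a(4-4a-3ta).
\]
It remains to insert $a=1-t+O(e^{-2/t})$.

(b) In the coordinates of Section \ref{bias}, take $f=f_0+\lambda f_1$ with $f_0=\frac12|z|^2$ and $f_1=|z|^\sigma$. Then $\Gamma_2(\Delta_g,f,f)(x)=d$. By \eqref{scaled}, Lemma \ref{remainder}, and Theorem \ref{main} applied to $f_0$, the bias at $x$ is
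\[
t\,\Upsilon_1(f_0)(x)+o(t)+2\lambda\eps^{\sigma-2}\cB(f_0,f_1)+O(\eps^{2\sigma-4}).
\]
As $\eps\to0$, the pair $(X_1,X_2)$ converges in law to $(Z,Z+Z')$, and all its moments stay bounded. Polarizing \eqref{flat} and integrating by parts in $Z$ and $Z'$, we find
\[
\cB(f_0,f_1)\to\E\big[\langle Z,Z'\rangle f_1(Z+Z')\big]=\E\,\Delta f_1(Z+Z')>0.
\]
Any sufficiently large $\lambda$ now works.

(c) Let $\Sigma$ agree near $0$ with the graph of $u=\frac12z_1^2+|z_2|^\sigma$. If $\sigma>2$, then $\Gamma_2(\Delta_g,\ell,\ell)(0)=0$ by \eqref{bochner}. Cut off $u$ away from $0$, which changes $\cL(V_\eps)$ by $O(e^{-c/t})$. Lemma \ref{graph} applies with $\kappa=\max(\eps,\eps^{\sigma-1})$ and $\eta=\kappa^2$. Its error is $o(\eps^\sigma)$, because $4/3<\sigma<4$.

The function $V_\eps$ has three parts. The first is $\eps^2$ times the function \eqref{defV} for the graph of $\frac12z_1^2$, and contributes $0$ by \eqref{LV}. The second carries the factor $\eps^{2\sigma-2}$ and does not depend on $Z_1$, so it also contributes $0$. The third is
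\[
-\eps^\sigma\big(z_1Z_1+\tfrac12Z_1^2\big)\big(|z_2+Z_2|^\sigma-|z_2|^\sigma\big).
\]
For this part $v_1=-\eps^\sigma z_1\phi$ and $v_2=-\eps^\sigma\phi$, where $\phi(z)=\E|z_2+Z_2|^\sigma-|z_2|^\sigma$. Its contribution is
\[
\eps^\sigma\big(G\phi(0)+\phi(0)\big)=2^{\sigma/2}\,\E|Z_2|^\sigma\,\eps^\sigma.\qedhere
\]
\end{proof}

\subsection{Optimality of the integrability exponent}

\begin{proof}[Proof of Theorem \ref{varifold}(b)]
We place small bumps on finer and finer lattices, as in \cite{Me1,KM}. The logarithmic gain used when $d=2$ is the phenomenon found for the tilt-excess in \cite[Theorem B]{KM}.

\emph{The bumps.} Let $r_k=2^{-4^k}$, so that $r_{k+1}=r_k^4$. We claim that there are $a\in(1,2)$ and functions $b_k\in C_c^\infty(B_{r_k^a})$, for large $k$, with the following properties. If $H_k$ is the mean curvature of the graph of $b_k$ and $\eta_k=\frac12r_k^{-d}\int|Db_k|^2dz$, then
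\begin{equation}\label{bumps}
|Db_k|\le\frac Ck,\qquad\sum_kr_k^{-d}\int|H_k|^pdz<\infty,\qquad\eta_k\le Cr_k,\qquad\frac{\eta_k}{r_k^2}\to\infty.
\end{equation}

If $d\ge3$, then $1\le p<2d/(d+2)$, and we can choose $d/(d-p)<a<1+2/d$. Put $b_k(z)=k^{-1}r_k^ab(z/r_k^a)$ for a fixed nonzero $b\in C_c^\infty(B_1)$. Then $r_k^{-d}\int|H_k|^p\le Cr_k^{a(d-p)-d}$ and $\eta_k=ck^{-2}r_k^{d(a-1)}$. Since $1<d(a-1)<2$, \eqref{bumps} follows.

If $d=2$, then $p=1$. Take $a=3/2$ and let $b_k$ be radial, with
\[
b_k'(\tau)=-k^{-2}r_k^2\,\chi_k(\tau)/\tau.
\]
Here $\chi_k\in C_c^\infty(r_k^2,r_k^{3/2})$ equals $1$ on $[2r_k^2,\frac12r_k^{3/2}]$ and is monotone on either side. Then $|b_k'|\le k^{-2}$ and $\int|b_k''|\,d\tau\le3k^{-2}$, so
\[
\int|H_k|\,dz=2\pi\int\bigg|\bigg(\frac{\tau b_k'}{\sqrt{1+(b_k')^2}}\bigg)'\bigg|\,d\tau\le Ck^{-2}r_k^2.
\]
Also $\eta_k$ is comparable to $k^{-4}r_k^2\log(1/r_k)$, hence to $k^{-4}4^kr_k^2$. This proves \eqref{bumps}.

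\emph{The hypersurface.} For $k\ge k_0$, the balls of generation $k$ are those of radius $r_k^a$ centered in $r_k\mathbb Z^d\cap[0,1]^d$. Put a translate of $b_k$ in each one that meets no ball of an earlier generation, and let $u$ be the sum of all these bumps. Their supports are disjoint. By \eqref{bumps}, the partial sums converge in $C^1$, and the mean curvature vectors of their graphs converge in $L^p(dz)$.

Take a smooth closed hypersurface containing a flat neighborhood of $[0,1]^d\times\{0\}$, and replace that piece by the graph of $u$. For large $k_0$ the result $\Sigma$ is an embedded $C^1$ hypersurface. Passing to the limit in \eqref{firstvar} shows that it has mean curvature in $L^p$.

Let $E$ be the set of points of $(0,1)^d$ lying outside the doubles of all the balls. These doubles have total measure at most $C\sum_{k\ge k_0}r_k^{d(a-1)}$, so $|E|\ge\frac12$ for large $k_0$.

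\emph{Divergence.} Fix $x\in E$ and $\lambda\in(0,1)$. Put $\eps=\lambda r_k$ and $u_\eps(z)=u(x+\eps z)/\eps$. Balls of generations before $k$ are at distance at least $r_{k-1}^a\ge r_k^{1/2}$ from $x$. So for large $k$, within distance $\frac12r_k^{1/2}$ of $x$, there are no earlier bumps and no bump of generation $k$ is missing.

Let $R_k=r_k^{1/2}/(2\eps)$. For $1\le R\le R_k$, generation $j\ge k$ contributes at most $CR^d\eta_j$ to $\int_{B_R}|Du_\eps|^2$. By the Poincar\'e inequality it contributes at most $CR^d\eta_j(r_j^a/\eps)^2$ to $\int_{B_R}u_\eps^2$. Moreover $\sum_{j>k}\eta_j\le Cr_k^4=o(\eta_k)$. For $R\ge R_k$, both integrals are at most $CR^{d+2}\le Cr_k^3R^{d+8}$.

Thus Lemma \ref{graph} applies with $\kappa=1/k$ and $\eta=\eta_k$. The same bounds show that the second term of $V_\eps$ contributes $o(\eta_k)$ to $\cL(V_\eps)$. For the first term, $v_i=\partial_1^iG(\frac12|Du_\eps|^2)$, so its contribution is
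\[
\frac12\int\Psi\,|Du_\eps|^2dz,\qquad\Psi=-\partial_1^2(\varphi+\varphi*\varphi).
\]
Each rescaled bump of generation $k$ has radius $o(1)$ and energy $\frac12\int|Du_\eps|^2=\lambda^{-d}\eta_k$. Therefore, with $t=\eps^2$,
\begin{gather*}
\Gamma_2(L_t,\ell,\ell)(x)=\frac{\eta_k}{\lambda^2r_k^2}\big(\Phi(x/r_k)+o(1)\big),\\
\Phi(\zeta)=\lambda^{-d}\sum_{n\in\mathbb Z^d}\Psi\Big(\frac{n-\zeta}\lambda\Big).
\end{gather*}

The function $\Phi$ is continuous and periodic. Since $\Psi(0)>0$ and $\Psi$ decays rapidly, we can fix $\lambda$ so small that $\Phi(0)>0$. Apply the Borel--Cantelli lemma to the independent blocks of binary digits of $x$ that start after the places $4^k$. It shows that, for almost every $x$, a subsequence of $x/r_k$ tends to $0$ modulo $\mathbb Z^d$. Along this subsequence $\Gamma_2(L_t,\ell,\ell)(x)\to+\infty$, by \eqref{bumps}.
\end{proof}

\appendix
\section{A constancy lemma for integer valued functions}\label{app}

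The following is a quantitative variant of Allard's strong constancy lemma \cite{Al2}. The idea of combining a weak type estimate with a one-sided bound appears in \cite{DR}, and in quantitative form in \cite{BW}. Here integrality supplies the exponent $d/(d-1)$.

\begin{lemma}\label{constancy}
Let $d\ge2$, let $Q$ be a positive integer, and let $n\in L^1(B_1)$ take nonnegative integer values. Suppose that $\nabla n=\Div\sF+\sG$ in $B_1\subset\R^d$, where $\sF$ and $\sG$ are finite matrix valued and vector valued measures. Put
\[
\eta=\|\sF\|+\|\sG\|+\int_{B_1}|n-Q|\,dz,\qquad\sigma=\|\sF\|+\eta^{d/(d-1)}.
\]
Then $\int_{B_{1/4}}|n-Q|\,dz\le C(d,Q)\,\sigma$.
\end{lemma}

\begin{proof}
For a cutoff $0\le\chi\le1$ in $C_c^\infty(B_1)$, the function $v=\chi(n-Q)$ satisfies
\[
\nabla v=\Div(\chi\sF)+\big(\chi\sG-\sF\nabla\chi+(n-Q)\nabla\chi\big)\qquad\text{in }\R^d.
\]
Mollification gives $v_i,\sF_i,\sG_i\in C_c^\infty$ with $\nabla v_i=\Div\sF_i+\sG_i$, such that $v_i\to v$ in $L^1$, $\|\sF_i\|_1\le\|\sF\|$ and $\|\sG_i\|_1\le C\eta$. Taking the divergence and inverting the Laplacian, we obtain
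\[
v_i=\mathcal T\sF_i+\mathcal I\sG_i.
\]
Here $\mathcal T$ is a sum of second order Riesz transforms. It is bounded on $L^2$ and of weak type $(1,1)$, and its kernel satisfies H\"ormander's condition \cite[Chapter II]{St}. The operator $\mathcal I$ is convolution with a kernel bounded by $C|z|^{1-d}$, so for every set $\Omega$ of finite measure
\begin{equation}\label{riesz}
\int_\Omega|\mathcal I\sG_i|\le C|\Omega|^{1/d}\eta.
\end{equation}
In particular $|\{|\mathcal I\sG_i|>\frac14\}|\le C\eta^{d/(d-1)}$. Together with the weak type bound, this gives $|\{|v_i|>\frac12\}|\le C\sigma$. Choose first $\chi=1$ on $B_{1/2}$ and let $i\to\infty$. Since $n$ is integer valued, the set $E=\{n\ne Q\}\cap B_{1/2}$ satisfies $|E|\le C\sigma$.

Now choose $\chi$ supported in $B_{1/2}$ and equal to $1$ on $B_{1/4}$. Then $v$ vanishes outside $E$ and $v\ge-Q$. Take the Calder\'on--Zygmund decomposition $\sF_i=\sF^0+\sum_{j\ge1}\sF^j$ at height $1$. Thus $\|\sF^0\|_2^2\le C\sigma$, each $\sF^j$ has mean zero and is supported in a cube $I_j$, and
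\[
\sum_{j\ge1}\big(|I_j|+\|\sF^j\|_1\big)\le C\sigma.
\]
The series converges in $L^2$. Let $\Omega$ be the union of $E$ and the concentric cubes $2\sqrt d\,I_j$, so that $|\Omega|\le C\sigma$. By the $L^2$ bound and \eqref{riesz},
\[
\int_\Omega\big(|\mathcal T\sF^0|+|\mathcal I\sG_i|\big)\le C\sigma.
\]

For $j\ge1$, H\"ormander's condition gives $\int_{\R^d\setminus\Omega}|\mathcal T\sF^j|\le C\|\sF^j\|_1$. In particular $\mathcal T\sF^j\in L^1$. Its integral is zero, because its Fourier transform is a bounded multiplier times that of $\sF^j$, and so tends to $0$ at the origin. Hence also $|\int_\Omega\mathcal T\sF^j|\le C\|\sF^j\|_1$.

Summing, we find $|\int_\Omega v_i|\le C\sigma$. Since $\Omega\supset E$, this implies $|\int v|\le C\sigma+\|v_i-v\|_1$. Letting $i\to\infty$, we conclude that
\[
\int|v|\le\int v+2Q|E|\le C\sigma.\qedhere
\]
\end{proof}

\begin{thebibliography}{BQWZ}
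\bibitem[AW1]{AW1} A. G. Ache and M. W. Warren, \emph{Approximating coarse Ricci curvature on submanifolds of Euclidean space}, arXiv:1505.04171.
\bibitem[AW2]{AW2} A. G. Ache and M. W. Warren, \emph{Ricci curvature and the manifold learning problem}, Adv. Math. 342 (2019); arXiv:1410.3351.
\bibitem[Al1]{Al1} W. K. Allard, \emph{On the first variation of a varifold}, Ann. of Math. 95 (1972).
\bibitem[Al2]{Al2} W. K. Allard, \emph{An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled}, Proc. Sympos. Pure Math. 44 (1986).
\bibitem[BP]{BP} E. Bae and W. Polonik, \emph{Kernel smoothing on manifolds}, arXiv:2601.16777.
\bibitem[BW]{BW} D. Bate and J. Weigt, \emph{Alberti representations and rectifiability of metric spaces}, arXiv:2501.02948.
\bibitem[BN]{BN} M. Belkin and P. Niyogi, \emph{Towards a theoretical foundation for Laplacian-based manifold methods}, J. Comput. System Sci. 74 (2008).
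\bibitem[BQWZ]{BQWZ} M. Belkin, Q. Que, Y. Wang and X. Zhou, \emph{Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries}, arXiv:1211.6727.
\bibitem[Br]{Br} K. A. Brakke, \emph{The motion of a surface by its mean curvature}, Princeton University Press, 1978.
\bibitem[BLM]{BLM} B. Buet, G. P. Leonardi and S. Masnou, \emph{Weak and approximate curvatures of a measure: a varifold perspective}, arXiv:1904.05930.
\bibitem[CZ]{CZ} A. P. Calder\'on and A. Zygmund, \emph{Local properties of solutions of elliptic partial differential equations}, Studia Math. 20 (1961).
\bibitem[CL]{CL} R. R. Coifman and S. Lafon, \emph{Diffusion maps}, Appl. Comput. Harmon. Anal. 21 (2006).
\bibitem[DR]{DR} G. De Philippis and F. Rindler, \emph{On the structure of $\mathcal A$-free measures and applications}, Ann. of Math. 184 (2016).
\bibitem[KM]{KM} S. Kolasi\'nski and U. Menne, \emph{Decay rates for the quadratic and super-quadratic tilt-excess of integral varifolds}, arXiv:1501.07037.
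\bibitem[LY]{LY} Y. Lin and S.-T. Yau, \emph{Ricci curvature and eigenvalue estimate on locally finite graphs}, Math. Res. Lett. 17 (2010).
\bibitem[Me1]{Me1} U. Menne, \emph{Some applications of the isoperimetric inequality for integral varifolds}, Adv. Calc. Var. 2 (2009).
\bibitem[Me2]{Me2} U. Menne, \emph{Second order rectifiability of integral varifolds of locally bounded first variation}, J. Geom. Anal. 23 (2013); arXiv:0808.3665.
\bibitem[MS]{MS} J. H. Michael and L. M. Simon, \emph{Sobolev and mean-value inequalities on generalized submanifolds of $\R^n$}, Comm. Pure Appl. Math. 26 (1973).
\bibitem[Sc]{Sc} R. Sch\"atzle, \emph{Lower semicontinuity of the Willmore functional for currents}, J. Differential Geom. 81 (2009).
\bibitem[Si]{Si} A. Singer, \emph{From graph to manifold Laplacian: the convergence rate}, Appl. Comput. Harmon. Anal. 21 (2006).
\bibitem[St]{St} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.
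\end{thebibliography}

\end{document}
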